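\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{nota}{Remark}
\numberwithin{equation}{section}
\newcommand{\indi}{\mathbf 1}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathbf X}
\newcommand{\toP}{\xrightarrow[n\to\infty]{P}}

\begin{document}

\title{A Sharp Lower Bound for Runs Estimators of the Upcrossings Index of Symmetric GARCH(1,1) Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} The runs estimator of the upcrossings index $\eta$ was developed under a local dependence condition, and it has been applied to returns modelled by a GARCH(1,1) process. We prove that, for every stationary GARCH(1,1) process with symmetric innovations and at every level, the time between consecutive upcrossings is stochastically at least as long as in fair coin tossing. The population value of the runs estimator is therefore at least $3/4$, and at least $k2^{1-k}$ for run parameter $k$. Under density and moment conditions that cover Gaussian and Student innovations, the minimum of the estimator over all order statistics with a diverging number of observations on each side converges in probability to this constant. At high thresholds the estimator then has a limit strictly above $\eta$. This limit can approach any value between the constant and $1$ while $\eta$ approaches $0$. Examples show that the bound can fail for skewed innovations and for ARCH(2) processes.

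\section{Introduction and preliminary results}

Let $\X=\{X_t\}_{t\in\mathbb Z}$ be strictly stationary and, for a real level $u$, let $U_t=\{X_t\le u<X_{t+1}\}$ be the event of an upcrossing at time $t$. How strongly these events cluster at high levels is described by the following parameter.

\begin{defi}[Ferreira \cite{fer}]
The sequence $\X$ has upcrossings index $\eta$ if for every $\nu>0$ there are levels $u=u_n$ along which $nP(U_1)\to\nu$ and $P(U_1^c\cap\dots\cap U_{n-1}^c)\to e^{-\eta\nu}$.
\end{defi}

In this definition we always take $u_n\to+\infty$. For a fixed integer $k\ge3$, the runs estimator of $\eta$ is
\begin{equation}
\widehat\eta_{n,k}(u)=\frac{\sum_{t=1}^{n-k}\indi(U_t^c\cap\dots\cap U_{t+k-2}^c\cap U_{t+k-1})}{\sum_{t=1}^{n-1}\indi(U_t)},\label{est}
\end{equation}
with $0/0=1$. When $P(U_1)>0$, its population value is
\begin{equation}
\eta_k(u)=\frac{P(U_1^c\cap\dots\cap U_{k-1}^c\cap U_k)}{P(U_1)}
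=\frac{P(U_1\cap U_2^c\cap\dots\cap U_k^c)}{P(U_1)}.\label{pop}
\end{equation}
The two numerators agree because each is the probability of no upcrossing at $k-1$ consecutive times minus that of none at $k$ consecutive times. Thus $\eta_k(u)$ is the probability that the time from an upcrossing to the next one is at least $k$.

Sebasti\~ao, Martins, Ferreira and Pereira \cite{seb} study the consistency and asymptotic normality of $\widehat\eta_{n,3}$, and Martins and Sebasti\~ao \cite{mar} extend the method to $k>3$. Both papers rely on condition $\widetilde D^{(k)}$ of \cite{fer}. For suitable block lengths $r_n\to\infty$, it requires
\begin{equation}
nP\bigl(U_1\cap U_2^c\cap\dots\cap U_k^c\cap(U_{k+1}\cup\dots\cup U_{r_n})\bigr)\to0.\label{Dk}
\end{equation}
In \cite[Section 7.2]{seb} the estimator is applied to DAX returns, described there by a GARCH(1,1) model with Student innovations, and a value near $0.8$ is read from a stable part of its sample path. The upcrossings index of that model is left for future work. We ask whether the consistency of \eqref{est} can be extended to such models.

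\begin{defi}
Let $\{Z_t\}$ be i.i.d., let $\omega>0$, $\alpha>0$, $\beta\ge0$, and put $W_t=Z_t^2$ and $A_t=\alpha W_t+\beta$. Suppose that $-\infty\le E\log A_1<0$. The GARCH(1,1) process is the stationary solution of
\begin{equation}
X_t=\sqrt{V_t}\,Z_t,\qquad V_{t+1}=\omega+\alpha X_t^2+\beta V_t=\omega+A_tV_t.\label{garch}
\end{equation}
We call it symmetric if $Z_1$ and $-Z_1$ have the same law. We call it regular if it is symmetric, $\log|Z_1|$ has a bounded density, and
\[
EA_1^\kappa=1,\qquad EW_1^{\kappa+\delta}<\infty\qquad\text{for some }\kappa,\delta>0.
\]
\end{defi}

The solution is $V_t=\omega(1+\sum_{j\ge1}A_{t-1}\cdots A_{t-j})$ (Nelson \cite{nel}). So $\X$ is ergodic, and $V_{t+1}$ is measurable with respect to $\F_t=\sigma(Z_s:s\le t)$.

\begin{nota}
Gaussian and Student innovations always give a regular process. In these cases $EA_1^s$ is below $1$ for small $s>0$, and it tends to infinity at the right end of the open interval of $s>0$ on which it is finite.
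\end{nota}

Our main result, Theorem \ref{main}, states that every symmetric GARCH(1,1) process satisfies
\[
\eta_k(u)\ge k2^{1-k}\qquad\text{at every level }u\text{ with }P(U_1)>0.
\]
In particular $\eta_3(u)\ge3/4$. No density or moment condition beyond stationarity is needed. The index $\eta$, in contrast, can be arbitrarily small.

The extremal index and tail chain of ARCH and GARCH processes are well understood; see de Haan {\it et al.} \cite{haan}, Mikosch and St\u aric\u a \cite{mik}, Laurini and Tawn \cite{lau}, Ehlert {\it et al.} \cite{ehl} and Laurini {\it et al.} \cite{lft}. The closest negative result that we know is due to Cai \cite{cai}. It shows that an ARCH(1) example and a squared ARCH(1) example violate all the conditions $D^{(k)}$, which are the analogues of \eqref{Dk} for exceedances. These results concern the limit $u\to\infty$ for a given model. The bound above is uniform in the model and in the level, so it also limits what any choice of threshold can achieve. We have not found an earlier bound of this kind.

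Section 2 proves a dependence inequality for GARCH(1,1) processes, and Section 3 derives the lower bound from it. For regular processes, Section 4 gives $\eta$ and bounds the asymptotic bias from below, and Section 5 transfers these results to the estimator, uniformly in the threshold. Sharpness is proved in Section 6. Section 7 returns to the DAX data and Section 8 concludes.

\section{Decrease of dependence with the lag}

Fang, Hu and Joe \cite{fang} showed that the pairs of a stochastically monotone stationary Markov chain become less concordant as the lag grows. We need a similar statement for a run of large values of $|X_t|$. Their result applies to the chain $\{V_t\}$, but $X_t^2=(V_{t+1}-\omega-\beta V_t)/\alpha$ is not an increasing function of that chain when $\beta>0$. We argue instead by exchanging two consecutive innovations. Symmetry is not used in this section.

\begin{lema}\label{swap}
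Let $\X$ be a GARCH(1,1) process, $B\in\F_0$ and $y\ge0$.
\begin{enumerate}
\item[\bf i)] If $P(B,V_2>d)\le P(B,V_1>d)$ for all $d$, then, for all $d$,
\[
P(B,X_1^2>y,V_3>d)\le P(B,X_1^2>y,V_2>d).
\]
\item[\bf ii)] If $P(B,V_2\le d)\le P(B,V_1\le d)$ for all $d$, then, for all $d$,
\[
P(B,X_1^2\le y,V_3\le d)\le P(B,X_1^2\le y,V_2\le d).
\]
\end{enumerate}
\end{lema}

\begin{proof}
Fix $d$ and let $H=\{w\ge0:(d-\omega)w>y(\alpha w+\beta)\}$. Since $\beta y\ge0$, this set is empty or an upper half-line not containing $0$. We have
\begin{equation}
\begin{aligned}
W_1\in H\ \text{ and }\ V_2>d\quad&\Longrightarrow\quad X_1^2>y,\\
W_1\notin H\ \text{ and }\ X_1^2>y\quad&\Longrightarrow\quad V_2>d.
\end{aligned}\label{imp}
\end{equation}
Indeed, $W_1$ and $A_1$ are positive in both cases. In the first, $A_1V_1W_1>(d-\omega)W_1>yA_1$. In the second, $A_1V_1W_1>yA_1\ge(d-\omega)W_1$.

Write $f_t(v)=\omega+A_tv$, so that $V_3=f_2(f_1(V_1))$, and put $V_3^*=f_1(f_2(V_1))$. Exchanging $W_1$ and $W_2$ exchanges $V_3$ and $V_3^*$ and preserves the law of $(\indi_B,V_1,W_1,W_2)$. Moreover,
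\begin{equation}
V_3-V_3^*=\omega\alpha(W_2-W_1).\label{comm}
\end{equation}

i) Let $c=P(B,W_1\notin H,X_1^2>y)$. By \eqref{imp},
\[
P(B,X_1^2>y,V_2>d)=c+P(B,W_1\in H,V_2>d),
\]
while trivially
\[
P(B,X_1^2>y,V_3>d)\le c+P(B,W_1\in H,V_3>d).
\]
It therefore suffices to show that
\begin{equation}
P(B,W_1\in H,V_3>d)\le P(B,W_1\in H,V_3^*>d)\le P(B,W_1\in H,V_2>d).\label{two}
\end{equation}
In the first inequality, the contributions of $\{W_2\in H\}$ are equal by the exchange. On $\{W_1\in H,W_2\notin H\}$ we have $W_2<W_1$, hence $V_3\le V_3^*$ by \eqref{comm}.

For the second inequality, condition on $W_1$. The pair $(\indi_B,f_2(V_1))$ is independent of $W_1$ and has the law of $(\indi_B,V_2)$. By hypothesis, $f_2(V_1)$ is thus stochastically smaller than $V_1$ on $B$. Applying the nondecreasing map $f_1$ to both gives the inequality.

ii) Let $c=P(B,W_1\in H,X_1^2\le y)$. The contrapositives of \eqref{imp} give
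\[
P(B,X_1^2\le y,V_2\le d)=c+P(B,W_1\notin H,V_2\le d),
\]
while $P(B,X_1^2\le y,V_3\le d)\le c+P(B,W_1\notin H,V_3\le d)$. Now
\[
P(B,W_1\notin H,V_3\le d)\le P(B,W_1\notin H,V_3^*\le d)\le P(B,W_1\notin H,V_2\le d).
\]
The first step uses the exchange on $\{W_2\notin H\}$ and the inequality $V_3\ge V_3^*$ on $\{W_2\in H\}$. The second follows as in \eqref{two}, since $f_2(V_1)$ is now stochastically larger than $V_1$ on $B$.
\end{proof}

\begin{teo}\label{lag}
Let $\X$ be a GARCH(1,1) process, $u\ge0$ and $i,m\ge1$. Let $g$ be bounded, measurable and nondecreasing in each of its $m$ arguments, and put $g_h=g(|X_h|,\dots,|X_{h+m-1}|)$. Then, for $h\ge1$,
\begin{enumerate}
\item[\bf i)] $E[g_h;\ \min_{-i<t\le0}|X_t|>u]$ is nonincreasing in $h$;
\item[\bf ii)] $E[g_h;\ \max_{-i<t\le0}|X_t|\le u]$ is nondecreasing in $h$.
\end{enumerate}
\end{teo}

\begin{proof}
By stationarity, the sure event satisfies both hypotheses of Lemma \ref{swap}. Apply the lemma $i$ times with $y=u^2$, shifting time by one unit after each application. It follows that $V_2$ is stochastically smaller than $V_1$ on the event in i), and stochastically larger on the event in ii).

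For fixed $Z_1,Z_2,\dots$, each $|X_t|$ with $t\ge1$ is a nondecreasing function of $V_1$. So there is a bounded nondecreasing function $\psi_h$ with $E[g_h\mid\F_0]=\psi_h(V_1)$ and $E[g_{h+1}\mid\F_1]=\psi_h(V_2)$. Integrating over the two events proves both claims.
\end{proof}

\section{The lower bound}

A symmetric process can be written as $X_t=\varepsilon_t|X_t|$, where the $\varepsilon_t$ are i.i.d.\ fair signs independent of $\{|X_t|\}$. Its exceedances of a positive level are therefore a random thinning of those of $|X_t|$, a device used by de Haan {\it et al.} \cite{haan}. Thinning alone does not give our bound (see Section 6.2), but it does so in combination with Theorem \ref{lag}.

We describe events by words in the symbols $0$, $1$ and $*$. The symbol $*$ leaves a position unrestricted, and exponents denote repetition.

\begin{lema}\label{coin}
Let $\{a_t\}$ be a stationary sequence of zeros and ones, and let $\pi[b]$ be the probability that $a_1,a_2,\dots$ begins with the word $b$. Suppose that, for all $i\ge1$ and $m\ge0$,
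\begin{equation}
\pi[1^i{*}^m0]\ge\pi[1^i0],\qquad \pi[1^i{*}^m00]\ge\pi[1^i00].\label{words}
\end{equation}
Let $J_t=a_te_t$, where the $e_t$ are i.i.d.\ Bernoulli$(1/2)$ and independent of $\{a_t\}$. Then the numbers
\[
q_k=P(J_0=0,\ 1=J_1\ge J_2\ge\dots\ge J_k)
\]
satisfy $q_k\ge k2^{1-k}q_1$ for all $k\ge1$.
\end{lema}

\begin{proof}
We have $\pi[1^i{*}0]=\pi[1^i00]+\pi[1^{i+1}0]$ and, by stationarity, $\pi[1^i0]=\pi[01^i0]+\pi[1^{i+1}0]$. Hence \eqref{words} with $m=1$ gives
\begin{equation}
\pi[1^i00]\ge\pi[01^i0].\label{third}
\end{equation}
Put $z_t=1-a_t$ and, for $1\le i\le k$,
\[
G_{i,k}=(1+z_0)\,a_1\cdots a_i\prod_{t=i+1}^k(1+z_t).
\]
Given $\{a_t\}$, the vector $(J_0,\dots,J_k)$ equals $01^i0^{k-i}$ with probability $2^{-k-1}G_{i,k}$. Therefore $b_k:=2^{k+1}q_k=\sum_{i=1}^kEG_{i,k}$, and
\begin{equation}
b_{k+1}-b_k=\sum_{i=1}^kE[G_{i,k}z_{k+1}]+EG_{k+1,k+1}.\label{inc}
\end{equation}
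Splitting $b_1=E[(1+z_0)a_1]$ according to the first zero, if any, among $a_2,\dots,a_{k+1}$, we also get
\begin{equation}
b_1=\sum_{i=1}^kE[G_{i,i}z_{i+1}]+EG_{k+1,k+1}.\label{b1}
\end{equation}
The terms with $i=k$ in \eqref{inc} and \eqref{b1} coincide. For $i<k$ we have $G_{i,k}\ge a_1\cdots a_i(1+z_k)$, so \eqref{words} and \eqref{third} yield
\begin{align*}
E[G_{i,k}z_{k+1}]&\ge\pi[1^i{*}^{k-i}0]+\pi[1^i{*}^{k-i-1}00]\\
&\ge\pi[1^i0]+\pi[1^i00]\\
&\ge\pi[1^i0]+\pi[01^i0]=E[G_{i,i}z_{i+1}].
\end{align*}
Thus $b_{k+1}-b_k\ge b_1$ for every $k$. This gives $b_k\ge kb_1$, which is the claim.
\end{proof}

\begin{teo}\label{main}
Let $\X$ be a symmetric GARCH(1,1) process. For every real $u$ with $P(U_1)>0$ and every $k\ge3$,
\begin{equation}
\eta_k(u)\ge k2^{1-k}.\label{bound}
\end{equation}
If $P(Z_1=0)=0$, equality holds at $u=0$ for every $k$.
\end{teo}

\begin{proof}
Let $u\ge0$ and take $a_t=\indi(|X_t|>u)$ and $e_t=\indi(\varepsilon_t=1)$. Then $J_t=\indi(X_t>u)$ and $\eta_k(u)=q_k/q_1$. Conditions \eqref{words} follow from Theorem \ref{lag} i) with $g(x)=-\indi(x\le u)$ and $g(x,x')=-\indi(x\le u,\,x'\le u)$. So Lemma \ref{coin} gives \eqref{bound}.

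For $u<0$ we reverse time, taking $a_t=\indi(|X_{-t}|\ge|u|)$ and $e_t=\indi(\varepsilon_{-t}=-1)$. Then $J_t=\indi(X_{-t}\le u)$ and $\{J_t=0,J_{t+1}=1\}=U_{-t-1}$. The first expression in \eqref{pop} shows that again $\eta_k(u)=q_k/q_1$. Apply Theorem \ref{lag} ii) at a level $v\in(0,|u|)$, with one or two past observations and with $g(x_1,\dots,x_i)=\indi(\min_jx_j>v)$. Letting $v\uparrow|u|$ gives \eqref{words}, and \eqref{bound} follows.

Finally, if $u=0$ and $P(Z_1=0)=0$, then $a_t=1$ almost surely and $q_k=k2^{-k-1}$.
\end{proof}

\begin{nota}
The number $k2^{1-k}$ is the probability that a sum of two independent geometric variables on $\{1,2,\dots\}$, each with parameter $1/2$, is at least $k$. This sum is the time between upcrossings in fair coin tossing. Theorem \ref{main} is thus a stochastic ordering of waiting times.
\end{nota}

\section{The upcrossings index and the asymptotic bias}

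In this section $\X$ is regular. The two lemmas and the formula for $\eta$ follow by standard methods for GARCH extremes (compare \cite{ehl,lau,mik}). We prove them in the form needed here.

Write $p(u)=P(X_1>u)$ and $I_t=\indi(X_t>u)$, and let $P_u[b]$ be the probability that $I_1,I_2,\dots$ begins with the word $b$. Put
\[
Q_t=(Z_t^+)^{2\kappa}(A_1\cdots A_{t-1})^\kappa,\qquad
\Lambda[b]=\int_0^\infty P\bigl(\{\indi(Q_t>x)\}_{t\ge1}\text{ begins with }b\bigr)\,dx.
\]
We use two published results.
\begin{itemize}
\item Goldie \cite[Theorem 4.1]{gol}: if $EA_1^\kappa=1$, $EA_1^\kappa\log^+A_1<\infty$ and $\log A_1$ is nonarithmetic, then $P(V_1>x)\sim c_0x^{-\kappa}$ for some $c_0>0$. Regularity implies these conditions.
\item Breiman's lemma \cite{bre}: for $V_1$ with such a tail and an independent $Y\ge0$ with $EY^{\kappa+\delta}<\infty$, one has $P(V_1Y>x)/P(V_1>x)\to EY^\kappa$.
\end{itemize}

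\begin{lema}\label{tail}
For every finite word $b$ containing a $1$, $u^{2\kappa}P_u[b]\to c_0\Lambda[b]$ as $u\to\infty$.
\end{lema}

\begin{proof}
Iterating \eqref{garch} gives $(X_t^+)^2=V_1Q_t^{1/\kappa}+R_t$. Here $Q_t^{1/\kappa}$ and $R_t\ge0$ depend only on $Z_1,\dots,Z_t$ and have finite moments of order $\kappa+\delta$. So $P(R_t>\epsilon u^2)=o(u^{-2\kappa})$ for every $\epsilon>0$. Breiman's lemma then gives, for each finite nonempty set $L$ of positive integers,
\[
u^{2\kappa}P\bigl(\max_{t\in L}I_t=1\bigr)\to c_0E\max_{t\in L}Q_t=c_0\int_0^\infty P\bigl(\max_{t\in L}Q_t>x\bigr)\,dx.
\]
By inclusion--exclusion, a function on $\{0,1\}^m$ that vanishes at the origin is a linear combination of maxima over nonempty sets of coordinates. This applies to the indicator of $b$.
\end{proof}

In particular $\Lambda$ inherits the identities that stationarity gives for $P_u$, such as $\Lambda[01]=\Lambda[10]$. Since $Q_2=0$ when $Z_2<0$, we also have
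\begin{equation}
0<\tfrac12\Lambda[1]\le\Lambda[10]\le\Lambda[1]=EQ_1.\label{half}
\end{equation}

\begin{lema}\label{cov}
There are $C<\infty$ and $\rho<1$ such that, for all $u\ge1$, $h\ge1$, $B\in\F_0$ and $F\in\sigma(I_t:t\ge h)$,
\[
|P(B\cap F)-P(B)P(F)|\le C\rho^h\bigl(P(B)+p(u)\bigr).
\]
\end{lema}

\begin{proof}
The constant $C$ may change from line to line. Let $s=\min(\kappa,1)/2$ and $\rho=EA_1^s$. Jensen's inequality gives $\rho<1$. We first claim that
\begin{equation}
P(x\le1/W_1\le x+\ell)\le C\ell^s,\qquad x\ge0,\ \ell>0.\label{holder}
\end{equation}
We may assume $\ell\le1$. If $x\le\sqrt\ell$, Markov's inequality bounds the probability by $(2\sqrt\ell)^\kappa EW_1^\kappa$. Otherwise $\log W_1$ is confined to an interval of length at most $\ell/x\le\sqrt\ell$, and it has a bounded density. This proves \eqref{holder}.

Let $V_1'$ be a copy of $V_1$ independent of all the $Z_t$. Define $V_t'$ and $I_t'$ for $t\ge1$ by starting \eqref{garch} from $V_1'$ with the same innovations. Then $\{I_t'\}_{t\ge1}$ is independent of $\F_0$ and has the law of $\{I_t\}_{t\ge1}$. The difference to be bounded is therefore at most $\sum_{t\ge h}P(B,I_t\ne I_t')$.

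If $I_t\ne I_t'$, then $1/W_t$ lies between $V_t/u^2$ and $V_t'/u^2$. Since $V_t-V_t'=A_1\cdots A_{t-1}(V_1-V_1')$, inequality \eqref{holder} gives
\begin{align*}
P(B,I_t\ne I_t')&\le C\rho^{t-1}E\bigl[(V_1/u^2)^s+(V_1'/u^2)^s;\,B\bigr]\\
&\le2C\rho^{t-1}\bigl(P(B)+E[(V_1/u^2)^s;\,V_1>u^2]\bigr).
\end{align*}
As $s<\kappa$, the last expectation is $O(u^{-2\kappa})$, hence $O(p(u))$ by Lemma \ref{tail}. Summing over $t\ge h$ completes the proof.
\end{proof}

\begin{teo}\label{index}
A regular GARCH(1,1) process has upcrossings index
\[
\eta=\frac{E(Q_1-\sup_{t\ge2}Q_t)^+}{E(Q_1-Q_2)^+}.
\]
For every $k\ge3$, condition $\widetilde D^{(k)}$ fails, and $\eta_k:=\lim_{u\to\infty}\eta_k(u)$ exists and is strictly larger than $\eta$.
\end{teo}

\begin{proof}
We use the block argument of O'Brien \cite{obr}. As $m\to\infty$, $\Lambda[10^m]$ decreases to $\Lambda[10^\infty]=E(Q_1-\sup_{t\ge2}Q_t)^+$. Put $\theta=\Lambda[10^\infty]/\Lambda[1]$. By Lemma \ref{tail}, levels $u_n\to\infty$ with $nP(U_1)\to\nu$ exist. For any such levels, $p=p(u_n)$ satisfies $np\to\tau:=\nu\Lambda[1]/\Lambda[10]$.

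Let $M_n=\max_{1\le t\le n}X_t$, $r=[n^{1/2}]$, $l=[n^{1/4}]$ and $N=[n/(r+l)]$. Keep $N$ blocks of length $r$, separated by gaps of length $l$. Only $o(n)$ indices are discarded, so Lemma \ref{cov} gives
\[
P(M_n\le u_n)=P(M_r\le u_n)^N+O(N\rho^l)+o(1).
\]
Splitting at the last exceedance, $P(M_r>u_n)=\sum_{j=0}^{r-1}P_{u_n}[10^j]$. For $m\le j<r$, Lemma \ref{cov} also gives
\[
0\le P_{u_n}[10^m]-P_{u_n}[10^j]\le\sum_{h=m+1}^jP(I_0=I_h=1)\le p\,(rp+C\rho^m).
\]
Letting $n\to\infty$ and then $m\to\infty$, we find $P(M_r>u_n)/(rp)\to\theta$. Hence $P(M_n\le u_n)\to e^{-\theta\tau}$, and $\theta$ is the extremal index. The event of no upcrossing differs from $\{M_n\le u_n\}$ only within $\{X_1>u_n\}$. Thus $\eta=\theta\tau/\nu=\Lambda[10^\infty]/\Lambda[10]$, as stated.

By Lemma \ref{tail},
\begin{equation}
\eta_k=\sum_{i=1}^k\Lambda[01^i0^{k-i}]\Big/\Lambda[10].\label{etak}
\end{equation}
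Every finite word containing a $1$ has $\Lambda[b]>0$: require $Z_t>0$ at its ones and $Z_t<0$ at its zeros, and take $x$ small. The word $010^{k-1}1$ then shows that \eqref{Dk} fails. Finally, the first numerator in \eqref{pop} is at least $P_u[0^k1]=P_u[10^k]$, so
\[
\eta_k\Lambda[10]\ge\Lambda[10^k]\ge\Lambda[10^\infty]+\Lambda[10^k1]>\eta\Lambda[10].\qedhere
\]
\end{proof}

For $k=3$, Theorem \ref{main} bounds the bias from below only when $\eta<3/4$. The next result does so for every value of $\eta$.

\begin{teo}\label{bias}
Every regular GARCH(1,1) process satisfies
\[
\eta_3-\eta\ \ge\ \max\Bigl\{\frac34-\eta,\ \frac{(1-\eta)^2}{3-\eta}\Bigr\}.
\]
\end{teo}

\begin{proof}
The first bound follows from Theorem \ref{main}. For the second, note that
\[
\eta_3\Lambda[10]=\Lambda[01]-\Lambda[0101]\ge\Lambda[10]-\Lambda[101]=\Lambda[100].
\]
Let $S=\sup_{t\ge4}Q_t$. The pair $(Q_1,S)$ is independent of the signs of $Z_2$ and $Z_3$, and $Q_t=0$ when $Z_t<0$. Therefore
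\begin{align}
(\eta_3-\eta)\Lambda[10]&\ge\int_0^\infty P(Q_1>x,\ Q_2\le x,\ Q_3\le x,\ S>x)\,dx\notag\\
&\ge\tfrac14E\min(Q_1,S)\ge\tfrac12E\min(Q_1,Q_3,S).\label{step}
\end{align}
On $\{Z_3=z\}$ with $z>0$ we have $S/Q_3=(\alpha+\beta z^{-2})^\kappa M$, where $M$ depends only on $Z_4,Z_5,\dots$ and has the law of $\sup_{t\ge1}Q_t$. Also $\min(Q_1,Q_3,S)\ge\min(Q_1,Q_3)\min(1,S/Q_3)$ there. Conditioning on $Z_3$ gives
\[
E\min(Q_1,Q_3,S)\ge\int f(z)g(z)\,\mu(dz),
\]
where $\mu(dz)=z^{2\kappa}P(Z_1\in dz)$ on $(0,\infty)$ and
\[
f(z)=E\min\bigl(Q_1z^{-2\kappa},(A_1A_2)^\kappa\bigr),\qquad g(z)=E\min\bigl(1,(\alpha+\beta z^{-2})^\kappa M\bigr).
\]
Both functions are nonincreasing. The measure $\mu$ has mass $EQ_1$, and
\begin{align*}
\int f\,d\mu&=E\min(Q_1,Q_3)=\Lambda[1{*}1]\ge\Lambda[0101]=(1-\eta_3)\Lambda[10],\\
\int g\,d\mu&=E\min\bigl(Q_1,\sup_{t\ge2}Q_t\bigr)=(1-\theta)EQ_1\ge(1-\eta)EQ_1.
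\end{align*}
Chebyshev's inequality for monotone functions, together with \eqref{step}, now gives
\[
\eta_3-\eta\ge\tfrac12(1-\eta_3)(1-\eta).
\]
Substituting $1-\eta_3=(1-\eta)-(\eta_3-\eta)$ yields the second bound.
\end{proof}

\section{The choice of the threshold}

In practice $\widehat\eta_{n,k}$ is evaluated at the order statistics $X_{1:n}\le\dots\le X_{n:n}$, and a threshold is selected after the results have been inspected. To cover such selections we need convergence that is uniform in the rank.

\begin{teo}\label{unif}
Let $\X$ be a regular GARCH(1,1) process, fix $k\ge3$, and let $K_n\le n/2$ be integers tending to infinity. Then
\[
\max_{K_n\le j\le n-K_n}\bigl|\widehat\eta_{n,k}(X_{n-j:n})-\eta_k(X_{n-j:n})\bigr|\toP0.
\]
\end{teo}

\begin{proof}
The function $p$ is continuous and $p(0)=1/2$, so there is $w_n>0$ with $np(w_n)=K_n/2$. For nonempty $L\subset\{1,\dots,k+1\}$ let
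\[
S_L(u)=\frac1{n-k}\sum_{t=0}^{n-k-1}\indi\bigl(\max_{i\in L}X_{t+i}>u\bigr),\qquad p_L(u)=ES_L(u).
\]
Then $p_L$ is continuous and $p\le p_L\le(k+1)p$. We first prove that
\begin{equation}
\sup_{0\le u\le w_n}|S_L(u)/p_L(u)-1|\toP0.\label{ratio}
\end{equation}
On $[0,1]$ this is the Glivenko--Cantelli theorem for ergodic sequences. For $u\ge1$, Lemma \ref{cov} gives $\operatorname{Var}S_L(u)\le Cp_L(u)/n$. Fix $\epsilon\in(0,1)$ and choose $1=v_0<v_1<\cdots$ with $p_L(v_i)=(1+\epsilon)^{-i}p_L(1)$. Then
\[
\sum_{i:\,np_L(v_i)\ge K_n/4}P\bigl(|S_L(v_i)/p_L(v_i)-1|>\epsilon\bigr)
\le\sum_{i:\,np_L(v_i)\ge K_n/4}\frac{C}{\epsilon^2np_L(v_i)}=O(1/K_n).
\]
Each $u\in(1,w_n]$ lies in an interval $(v_i,v_{i+1}]$ whose two ends occur in this sum. Since $S_L$ and $p_L$ are monotone and $\epsilon$ is arbitrary, \eqref{ratio} follows. The same bounds apply if $>u$ is replaced by $\ge u$ in $S_L$.

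Each summand in \eqref{est} vanishes when the indicators $I_t$ involved are all $0$. By \eqref{ratio} and the inclusion--exclusion used in Lemma \ref{tail}, the numerator and denominator of \eqref{est} are therefore
\[
nP(U_1)\eta_k(u)+o_P(np(u))\qquad\text{and}\qquad nP(U_1)+o_P(np(u)),
\]
uniformly in $u\in[0,w_n]$. The $O(k)$ boundary terms are negligible because $np(u)\ge K_n/2$. Symmetry gives $P(U_1)\ge p(u)/2$, so $\widehat\eta_{n,k}(u)-\eta_k(u)\to0$ in probability, uniformly on $[0,w_n]$.

The summands also vanish when the $I_t$ involved are all $1$. The same argument, applied to $1-I_t=\indi(-X_t\ge|u|)$, thus covers $u\in[-w_n,0)$.

Finally, by \eqref{ratio} and its counterpart for $-\X$, with probability tending to one fewer than $K_n$ observations lie above $w_n$ and fewer than $K_n$ lie below $-w_n$. All the order statistics in the statement then belong to $[-w_n,w_n]$.
\end{proof}

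\begin{coro}\label{final}
Under the conditions of Theorem \ref{unif}, the following hold.
\begin{enumerate}
\item[\bf i)] Whatever the parameters of the process,
\[
\min_{K_n\le j\le n-K_n}\widehat\eta_{n,k}(X_{n-j:n})\toP k2^{1-k}.
\]
\item[\bf ii)] For any ranks $j_n\in[K_n,n-K_n]$, possibly depending on the data, with $j_n/n\to0$ in probability,
\[
\widehat\eta_{n,k}(X_{n-j_n:n})\toP\eta_k>\eta.
\]
\end{enumerate}
\end{coro}

\begin{proof}
The lower bound in i) follows from Theorems \ref{main} and \ref{unif}. For the upper bound take $j=[n/2]$, for which $p(X_{n-j:n})\to1/2$ by the Glivenko--Cantelli theorem. Words of length at most $k+1$ satisfy $|P_u[b]-P_0[b]|\le(k+1)|p(u)-1/2|$. Hence $\eta_k(X_{n-j:n})\to\eta_k(0)=k2^{1-k}$.

In ii), the ergodic theorem gives $X_{n-j_n:n}\to\infty$ in probability, and Theorems \ref{index} and \ref{unif} apply.
\end{proof}

\section{Sharpness: some examples}

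\subsection{Slowly changing volatility}

Equality in \eqref{bound} occurs at the median. We now show that the constant is also optimal in the limit of high levels, and that every limit allowed by the bound can be approached while $\eta$ tends to $0$.

\begin{teo}\label{sharp}
Let $k\ge3$, $x\in[k2^{1-k},1]$ and $\epsilon>0$. There is a regular GARCH(1,1) process with
\[
\eta<\epsilon\qquad\text{and}\qquad|\eta_k-x|<\epsilon.
\]
One may in addition either take the innovations to be standard Gaussian or prescribe the value of $\kappa>0$.
\end{teo}

\begin{proof}
Fix $\kappa,\gamma>0$ and let $Z_1=c\operatorname{sign}(\xi)|\xi|^\gamma$, where $\xi$ is standard Gaussian and $c>0$ makes $EZ_1^2=1$. For small $\alpha$ there is a unique $\beta\in(0,1)$ with $E(\alpha W_1+\beta)^\kappa=1$. Then $E\log A_1<0$ by Jensen's inequality, and the process is regular.

As $\alpha\to0$ we have $\beta\to1$, and $Q_t\to(Z_t^+)^{2\kappa}$ in $L^1$ by dominated convergence. Let $b$ be a word with $n_1\ge1$ ones and $n_0$ zeros. Since $\Lambda[b]$ is a fixed linear combination of the numbers $E\max_{t\in L}Q_t$,
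\[
\Lambda[b]\to\int_0^\infty q(y)^{n_1}(1-q(y))^{n_0}\,dy,\qquad q(y)=P\bigl((Z_1^+)^{2\kappa}>y\bigr).
\]
For every $m$ we have $\eta\le\Lambda[10^m]/\Lambda[10]$, and $\int q(1-q)^m\to0$ as $m\to\infty$. Hence $\eta\to0$ as $\alpha\to0$.

Put $\lambda=2\kappa\gamma$ and $h(q)=\sum_{i=1}^kq^{i-1}(1-q)^{k-i}$. Let $\Phi=1-\bar\Phi$ be the standard Gaussian distribution function. Formula \eqref{etak} and the substitution $y=c^{2\kappa}z^\lambda$ give
\[
\eta_k\to\ell(\lambda):=\frac{\int_0^\infty h(\bar\Phi(z))\,\Phi(z)\bar\Phi(z)z^{\lambda-1}\,dz}{\int_0^\infty\Phi(z)\bar\Phi(z)z^{\lambda-1}\,dz}.
\]
The function $\ell$ is continuous on $(0,\infty)$. The probability measure proportional to $\Phi(z)\bar\Phi(z)z^{\lambda-1}dz$ concentrates at $0$ as $\lambda\to0$ and escapes to infinity as $\lambda\to\infty$. So $\ell(0+)=h(1/2)=k2^{1-k}$ and $\ell(\infty)=h(0)=1$.

Choose $\lambda$ with $|\ell(\lambda)-x|<\epsilon$, and then take $\alpha$ small. Every $\lambda>0$ can be obtained with $\gamma=1$, or with any given $\kappa$.
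\end{proof}

\begin{coro}
For each $k\ge3$, over regular GARCH(1,1) processes,
\[
\inf\eta_k=k2^{1-k}\qquad\text{and}\qquad\sup(\eta_k-\eta)=1.
\]
The same holds within the subclass with Gaussian innovations, and within the subclass with finite variance.
\end{coro}

\begin{proof}
Combine Theorems \ref{main} and \ref{sharp}. For finite variance take $\kappa>1$ and use Lemma \ref{tail}.
\end{proof}

\subsection{An ARCH(2) process}

The bound does not extend to higher orders. Let $X_t=(1+X_{t-2}^2)^{1/2}Z_t$, with standard Gaussian innovations of density $\varphi$. The odd and even terms form two independent regular processes with $\alpha=1$, $\beta=0$ and $\kappa=1$. Lemma \ref{tail}, applied to the even terms, gives, as $u\to\infty$,
\[
1-\eta_3(u)=P(X_3\le u\mid X_1\le u)\,P(X_4>u\mid X_2>u)\to\tfrac12E\min(1,Z_1^2)=\tfrac12-\varphi(1).
\]
Thus $\eta_3(u)\to1/2+\varphi(1)=0.7419\ldots<3/4$.

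\subsection{Skewed innovations}

In Theorem \ref{main}, symmetry cannot be weakened to zero mean and equally likely signs. Let $Z_t$ take the values $-2$, $1$, $4$ with probabilities $1/2$, $1/3$, $1/6$. Take $\omega=1$, $\alpha=1/100$, $\beta=0$ and $u=\sqrt{1.02}$. Then $1\le V_t\le25/21$, so $V_t<1.02$ if $Z_{t-1}=1$ and $V_t\ge1.04$ otherwise. It follows that
\[
U_t=\{Z_t=-2,\ Z_{t+1}>0\}\cup\{Z_{t-1}=Z_t=1,\ Z_{t+1}=4\}.
\]
Hence $P(U_1)=1/4+1/54=29/108$ and
\[
P(U_1\cap U_3)=\tfrac14P(U_1)+P(Z_1=-2,\ Z_2=Z_3=1,\ Z_4=4)=\tfrac14P(U_1)+\tfrac1{108}.
\]
At this level $\eta_3(u)=3/4-1/29$.

\section{The DAX case-study}

A GARCH(1,1) model with Student innovations, such as the one adopted in \cite{seb}, is regular. By Corollary \ref{final}, the minimum of the sample path of $\widehat\eta_{n,3}$, away from its two ends, tends to $0.75$ for every such model. Estimates a little above $0.75$ are therefore to be expected at some thresholds, whatever $\eta$ is. By Theorem \ref{sharp}, even a high-level limit near $0.8$ is compatible, among regular processes, with $\eta$ arbitrarily close to $0$.

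Ferreira and Ferreira \cite[Section 4.2]{ff}, using the tables of \cite{lau}, report an extremal index of about $0.3$ for the GARCH(1,1) model fitted to the DAX series. By \eqref{half}, $\theta\le\eta\le2\theta$. If that model and that value are accepted, then $\eta$ is at most about $0.6$, which the estimator cannot approach at any of the thresholds in Corollary \ref{final}. This is a statement about the fitted model; we have not reanalysed the data.

\section{Conclusions}

For symmetric GARCH(1,1) processes, the population value of the runs estimator is at least $k2^{1-k}$ at every level, and the constant cannot be improved. The consistency result of \cite{seb} extends to no regular GARCH(1,1) process: at high thresholds, every fixed run parameter leaves a positive asymptotic bias, whose supremum over the class is $1$. A runs estimator that is consistent at such thresholds must therefore let $k$ grow with the sample size. We do not know whether the second bound in Theorem \ref{bias} is sharp, nor which constant replaces $3/4$ for skewed innovations.

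\end{document}
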